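# Polynomial Dimension Barriers for Sparse Additive Functional and Kernel CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse additive functional CCA (SA-FCCA) and sparse additive kernel CCA (SA-KCCA) were proposed for finding nonlinear correlations when the covariates far outnumber the samples. We ask how many irrelevant covariates these two programs can absorb. For periodic Sobolev spaces of order $m$ and covariates with uniform marginals, the answer is polynomial in the sample size $n$. Put $a=m$ for SA-FCCA and $a=2m$ for SA-KCCA. With fixed tuning, both programs are persistent in dimension $o((n/\log n)^a)$. But if one imperfectly correlated signal pair is padded with $p$ independent covariates in each view, the test covariance is $O(n^a/p)$. Moreover, the test correlation is $O(n^a/\sqrt p)$ for every tuning, at every fixed point of alternating maximization with minimum-norm tie-breaking. When only one view is padded, we show that the resulting limit $p\approx n^{2a}$ is sharp up to logarithms. In that setting, for SA-FCCA with unit budgets and a smooth signal, we also find the exact value of $p/n^m$ at which the test correlation drops from optimal to zero.

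## 1. Introduction

Canonical correlation analysis (Hotelling, 1936) looks for highly correlated linear functions of two random vectors $X$ and $Y$. Balakrishnan, Puniyani & Lafferty (2012), henceforth BPL, replace the linear functions by additive ones,

$$f(x)=\sum_j f_j(x_j),\qquad g(y)=\sum_k g_k(y_k).$$

Their two programs, SA-FCCA and SA-KCCA, combine the sparse CCA of Witten et al. (2009), the kernel CCA of Bach & Jordan (2002), and the sparse additive models of Ravikumar et al. (2009). Both maximize the sample covariance of $f$ and $g$ under a smoothness constraint and a budget on the summed empirical norms of the components.

BPL prove persistence, in the sense of Greenshtein & Ritov (2004), in dimension as large as $e^{n^\xi}$ with $\xi<1$. That theorem concerns a modified class, in which each component is scaled to unit variance before its smoothness is bounded. The programs themselves bound the smoothness of the unscaled components, so a small component is allowed to be very rough. How many irrelevant covariates can the programs themselves absorb?

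We answer this for periodic Sobolev spaces of order $m$ and uniform marginals. There are two thresholds, each sharp up to logarithms.

| | Largest dimension for persistence, fixed tuning | Largest dimension at which some tuning finds the signal, one view padded |
|---|---|---|
| SA-FCCA | $n^{m}$ | $n^{2m}$ |
| SA-KCCA | $n^{2m}$ | $n^{4m}$ |

For the second-order space used by BPL, SA-FCCA thus loses persistence near $n^2$ covariates, and no tuning rescues it beyond $n^4$. The negative results also hold when both views are padded.

The mechanism is easiest to see for SA-FCCA. A unit budget spread over $p$ covariates gives components of size $1/p$. Inside a fixed Sobolev ball, these can oscillate at frequency $p^{1/m}$. At $p\approx n^m$ every irrelevant covariate can fit most of the sample, and together they take the budget away from the signal. On a new observation, however, components of size $n^{-m}$ add like independent noise, with total variance $pn^{-2m}$. A larger budget therefore makes the overfitting harmless until $p\approx n^{2m}$.

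The closest earlier work concerns regression. Meier et al. (2009, Remark 1) observe that adding a squared smoothness penalty to the empirical norm "appears to have theoretical drawbacks." Haris et al. (2022, Lemma 1 and the discussion after it) show that this penalty selects either all covariates or none. Neither shows that prediction fails, or in what dimension; Corollary 4.8 does so for the periodic version of the penalty. With an unsquared smoothness penalty, the dependence on dimension is logarithmic (Koltchinskii & Yuan, 2010; Raskutti et al., 2012; Tan & Zhang, 2019). The regime between our two thresholds is a form of benign overfitting (Bartlett et al., 2020).

Section 2 states the programs, and Section 3 describes the model of irrelevant covariates. Section 4 gives the results, and Section 5 discusses their scope and the role of marginal thresholding. Proofs are in the supplementary material.

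## 2. Sparse additive functional and kernel CCA

Let $X=(X_0,\dots,X_{p_1})$ and $Y=(Y_0,\dots,Y_{p_2})$. Throughout, each covariate is uniform on the circle $\mathbb R/\mathbb Z$. Fix an integer $m\ge1$, and let $H$ consist of the real functions $h(x)=\sum_{k\ne0}h_ke^{2\pi ikx}$ with

$$\|h\|_H^2=\sum_{k\neq0}|k|^{2m}|h_k|^2=(2\pi)^{-2m}\int (h^{(m)})^2<\infty .$$

These functions have mean zero, and $\|h\|_2\le\|h\|_H$ and $\|h\|_\infty\le2\|h\|_H$. A *first harmonic* is a combination of $\cos2\pi x$ and $\sin2\pi x$.

We observe $n$ independent copies of $(X,Y)$. We identify a function with its vector of sample values and write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. Both programs take the form

$$\max_{f_j,g_k\in H}\ \langle f,g\rangle_n\quad\text{subject to}\quad\sum_j\|f_j\|_n\le C_f,\qquad Q(f)\le1, \tag{1}$$

with the corresponding constraints on $g$.

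- In **SA-FCCA** (equation (7) of BPL), $Q(f)=\sum_j\|f_j\|_n^2$, and we also require $\|f_j\|_H\le R_f$ for every $j$. Put $a=m$.
- In **SA-KCCA** (equation (5) of BPL), $Q(f)=\|f\|_n^2+\gamma_f\sum_j\|f_j\|_H^2$. Put $a=2m$.

The *tuning* consists of the positive numbers $C_f,C_g$ and either $R_f,R_g$ or $\gamma_f,\gamma_g$.

The objective only sees sample values, so we need a convention for ties. As in the representer theorem, each component is taken to be a *spline*, meaning the interpolant of its sample values with least $H$-norm. The kernel of $H$ is a Bernoulli polynomial, so a spline is a polynomial of degree at most $2m$ between neighboring sample points.

A *best response* to $v\in\mathbb R^n$ is a feasible $f$ that maximizes $\langle f,v\rangle_n$ and has the least $Q(f)$ among maximizers. A *fixed point* is a pair with positive objective in which each function is a best response to the other. A *global solution* is a fixed point that attains (1). One is obtained by minimizing $Q(f)+Q(g)$ over the maximizers of (1).

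We write $\operatorname{cov}(\hat f,\hat g)$ and $\operatorname{corr}(\hat f,\hat g)$ for the covariance and correlation on a new observation. Let $\operatorname{cov}^*$ be the value of (1) with population inner products and norms in place of empirical ones. The program is *persistent* if its global solutions satisfy $\operatorname{cov}(\hat f,\hat g)-\operatorname{cov}^*\to0$ in probability.

## 3. Irrelevant covariates

In the *padded model*, the signal pair $(X_0,Y_0)$ has a fixed law with maximal correlation

$$\rho=\sup_{h,h'\in L_2}\operatorname{corr}\big(h(X_0),h'(Y_0)\big)\in(0,1).$$

All other covariates are independent of this pair and of each other, and we call them *noise covariates*. We say that only one view is padded if $p_2=0$. With fixed tuning, $\operatorname{cov}^*$ is a positive constant, and

$$\operatorname{cov}(f,g)=\mathbb Ef_0g_0,\qquad \|f\|_2^2=\sum_j\|f_j\|_2^2. \tag{2}$$

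An example is $Y_0=X_0+\xi \bmod 1$ with independent Gaussian noise $\xi$. Conditional expectation then multiplies frequency $k$ by $\rho^{k^2}$. The canonical functions are first harmonics, the smoothest elements of $H$.

## 4. Main theoretical results

Constants $c,C>0$ may change from line to line, and never depend on $n$ or on the dimensions. For $d\ge1$ put $|h|_d^2=\|h\|_2^2+d^{-2m}\|h\|_H^2$.

**Lemma 4.1 (Uniform bound)** *Suppose $p_1,p_2\le n^A$ and $1\le d\le n/\log n$. With probability tending to one, for any two covariates $Z,Z'$, possibly equal, and all $h,h'\in H$,*

$$\big|\langle h(Z),h'(Z')\rangle_n-\mathbb E\,h(Z)h'(Z')\big|\le\epsilon_d\,|h|_d\,|h'|_d,\qquad \epsilon_d=C_A\sqrt{\frac{d\log n}n}.$$

This is a standard application of operator concentration. The next lemma is the source of the lower bounds. Put $d_0=n/\log^2n$. Call $h$ *smooth* if $\|h\|_H\le d_0^m\|h\|_n$, and *rough* otherwise.

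**Lemma 4.2 (Leakage)** *Consider the padded model with $p_1\ge n$, and fix $\vartheta\in(0,\pi/4)$. With probability tending to one, for every tuning and every nonzero $v\in\mathbb R^n$, a best response $f$ to $v$ satisfies one of the following, with $C=C(m,\vartheta)$.*

1. *$\|f_0\|_2\le C\,C_f\,n^a/p_1$. If $p_1\ge n^2$, also $\|f_0\|_2\le Cn^ap_1^{-1/2}\|f\|_2$.*
2. *$f_0$ is nonzero and smooth, and the vectors $f_0,f,v\in\mathbb R^n$ make pairwise angles at most $2\vartheta$.*

Unless the signal covariate explains $v$ almost perfectly, half of the noise covariates each receive at least a fraction $cn^{-a}$ of its weight. The vector $v$ may depend on the sample in any way.

**Theorem 4.3 (Persistence)** *For any sequence of joint laws with uniform marginals and any fixed tuning, both programs are persistent if $\max(p_1,p_2)=o((n/\log n)^a)$.*

**Theorem 4.4 (Dimension barriers)** *Consider either program in the padded model, and let $p=\min(p_1,p_2)\geq 1$. With probability tending to one:*

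1. *For a fixed tuning, every fixed point has $|\operatorname{cov}(\hat f,\hat g)|\le Cn^a/p$.*
2. *Simultaneously for all tunings, every fixed point has $|\operatorname{corr}(\hat f,\hat g)|\le Cn^a/\sqrt p$, where $C$ depends only on $m$ and $\rho$.*

*If only one view is padded and the tuning on the $Y$ side is fixed, both conclusions hold for global solutions, with $p=p_1$.*

Part 1 shows that the exponent in Theorem 4.3 cannot be improved. Part 2 covers cross-validation, permutation tuning and oracle tuning alike. It also covers any initialization from which alternating maximization reaches a fixed point. Its exponent is sharp when one view is padded.

**Theorem 4.5 (Benign overfitting)** *Consider either program with only one view padded. Suppose $\mathbb E[\chi(Y_0)\mid X_0]=\rho\chi(X_0)$ for every first harmonic $\chi$, as in the Gaussian example. If $p_1=o((n/\log n)^{2a})$, there is a tuning, fixed on the $Y$ side and data-dependent on the $X$ side, whose global solutions satisfy $\operatorname{corr}(\hat f,\hat g)\to\rho$ in probability.*

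For SA-FCCA we can locate the first threshold exactly. Let $K_j$ be $1/n$ times the Gram matrix of $X_j$, and let

$$S_j(\nu)=K_j(K_j+\nu n^{-2m}I)^{-1}.$$

**Lemma 4.6 (Spectral law)** *There is a probability measure $F$ on $(0,\infty)$, depending only on $m$, such that for every $\nu>0$,*

$$\frac1n\mathbb E\operatorname{tr}S_j(\nu)\to N(\nu):=\int\frac x{x+\nu}\,dF(x).$$

*In the padded model with $p_1\le n^A$, for each fixed $R$,*

$$\sup_{j\ge1,\ \nu>0,\ \|g\|_H\le R}\Big|\langle g(Y_0),S_j(\nu)g(Y_0)\rangle_n-N(\nu)\|g\|_2^2\Big|\to0\quad\text{in probability.}$$

For $\tau\in(0,1)$, let $\nu_\tau$ be the unique solution of $\int(x/(x+\nu))^2\,dF(x)=\tau^2$.

**Theorem 4.7 (Critical dimension)** *Consider SA-FCCA with only one view padded, $C_f=C_g=1$, and $R_f=R_g=R$ fixed. Suppose $\rho$ is attained by unit-variance functions of $H$-norm at most $R$. Define*

$$\lambda_*=\frac1{R\rho}\sqrt{\frac{N(\nu_\rho)-\rho^2}{\nu_\rho}}.$$

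*If $p_1/n^m\to\lambda\in(0,\infty)$, then global solutions satisfy, in probability,*

$$\operatorname{cov}(\hat f,\hat g)\to\rho\Big(1-\frac\lambda{\lambda_*}\Big)_+,\qquad \operatorname{corr}(\hat f,\hat g)\to\begin{cases}\rho,&\lambda<\lambda_*,\\0,&\lambda>\lambda_*.\end{cases}$$

The test covariance falls linearly with the number of noise covariates. The test correlation gives no warning: it stays optimal until the signal has lost its whole budget.

Finally, Lemma 4.2 applies to the regression penalty questioned by Meier et al. (2009).

**Corollary 4.8 (Regression)** *Let $y$ be a bounded, centered response with $\operatorname{Var}\mathbb E[y\mid X_0]<\operatorname{Var}y$, where $(X_0,y)$ has a fixed law. Let $X_1,\dots,X_p$ be independent of each other and of $(X_0,y)$. Let $\hat f$ minimize*

$$\|y-f\|_n^2+\lambda_1\sum_j\|f_j\|_n+\lambda_2\sum_j\|f_j\|_H^2 .$$

*With probability tending to one, simultaneously for all $\lambda_1,\lambda_2>0$, the prediction risk of $\hat f$ is at least $(1-Cn^{4m}/p)\operatorname{Var}y$.*

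## 5. Discussion

These results do not contradict Theorem 5.4 of BPL. They show that its normalization is essential, and that its conclusion does not transfer to the two programs over Sobolev spaces.

They also give marginal thresholding a second role. BPL introduce it to help with initialization. In the padded model, their Theorem 5.3 shows that it retains exactly the signal pair, provided $\log(p_1p_2)=o(n)$ and that pair has positive covariance within the screening class. Theorem 4.3 then applies to the reduced problem. Without screening, Theorem 4.4 says that even the global solution fails. Screening is therefore a statistical remedy as well as a computational one.

Our lower bounds concern the programs, and rely on the polynomial decay of the kernel eigenvalues. They make no claim about Gaussian kernels, or about the backfitting algorithm of BPL, which substitutes a local linear smoother for the Sobolev constraint. When both views are padded, we have not determined whether some tuning succeeds for $n^a\ll p\ll n^{2a}$.

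## Supplementary material

All statements below hold on events of probability tending to one, for large $n$.

### A. Uniform bounds and persistence

**Proof of Lemma 4.1.** We use the operator Bernstein inequality in the following form (Hsu et al., 2012; Minsker, 2017). Let $\xi_i$ be i.i.d. in a separable Hilbert space, with $|\xi|^2\le D$, $D\ge2$, and $\|\mathbb E\xi\otimes\xi\|\le2$. For $\delta\le1/2$, with probability at least $1-\delta$,

$$\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\xi\otimes\xi\Big\|\le C(\sqrt b+b),\qquad b=\frac{D\log(D/\delta)}n .$$

Let $\varphi(x)$ represent evaluation at $x$ in $(H,|\cdot|_d)$. Then

$$|\varphi(x)|_d^2=\sum_{k\ne0}\big(1+(|k|/d)^{2m}\big)^{-1}\le\pi d,\qquad \mathbb E\varphi\otimes\varphi\preceq I .$$

Apply the inequality to $\xi=(\varphi(Z),\varphi(Z'))$ with $\delta=n^{-2A-1}$, and take a union bound over pairs. ∎

We record some consequences. Taking $d=1$ shows that empirical inner products converge uniformly on balls of $H$. Whenever $\epsilon_d\le1/2$,

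$$\|h\|_2^2\le|h|_d^2\le2\|h\|_n^2+2d^{-2m}\|h\|_H^2. \tag{3}$$

Taking $d=d_0$ gives

$$\|h\|_2\le2d_0^{-m}\|h\|_H\quad\text{for rough }h. \tag{4}$$

It also gives $|h|_{d_0}\le2\|h\|_n$ for smooth $h$. Since $\epsilon_{d_0}\to0$, it follows that, uniformly over smooth $h,h'$,

$$\langle h(X_0),h'(Y_0)\rangle_n\le(\rho+o(1))\,\|h\|_n\|h'\|_n. \tag{5}$$

Sections C and D use these facts only for the signal pair, so the dimensions there are unrestricted.

**Proof of Theorem 4.3.** Let $d=(1+\max(p_1,p_2))^{1/a}$, so that $\epsilon_d\to0$. Suppose $f$ is feasible for either the empirical or the population program. Then $\sum_j\|f_j\|_H\le Cd^m$; for SA-KCCA this uses Cauchy–Schwarz. The budget and (3) now give $\sum_j|f_j|_d\le C$. The same holds for $g$.

By Lemma 4.1, the empirical and population versions of the objective, and of $Q$, differ by at most $C\epsilon_d$. The two versions of the budget differ by at most $C\sqrt{\epsilon_d}$. Multiplication by $1-C\sqrt{\epsilon_d}$ therefore turns a feasible point of either program into a feasible point of the other. The objectives are bounded, so $|\operatorname{cov}(\hat f,\hat g)-\operatorname{cov}^*|\le C\sqrt{\epsilon_d}$. ∎

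### B. Splines on a random design

Fix a $C^\infty$ function $\beta$ supported in $(-1/2,1/2)$, with $\beta(0)=1$ and $\int\beta=0$. Let $u_1,\dots,u_n$ be the sample values of one covariate. Let $I$ index points that are at distance at least $w$ from all other sample points. For $v\in\mathbb R^n$, the function $h=\sum_{i\in I}v_i\beta((\cdot-u_i)/w)$ has sample values $v1_I$, and

$$\|h\|_H^2\le Cnw^{1-2m}\|h\|_n^2. \tag{6}$$

Call a covariate *separated* if its sample values are at mutual distance at least $1/(n^2\log n)$. This fails with probability at most $1/\log n$. By (6), every spline in a separated covariate satisfies

$$\|h\|_H\le\Lambda\|h\|_n,\qquad \Lambda=Cn^{2m-1/2}\log^mn=o(n^md_0^m). \tag{7}$$

**Lemma B.1** *Fix $\delta\in(0,1)$ and suppose $p_1\ge n$. There is $B=B(m,\delta)$ such that the following holds with probability tending to one. For every $z$ with $\|z\|_n=1$, there is a set $G(z)$ of at least $p_1/2$ separated noise covariates, each admitting $h_j\in H$ with*

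$$\|h_j\|_n\le1,\qquad\langle z,h_j\rangle_n\ge1-\delta/2,\qquad\|h_j\|_H\le Bn^m .$$

*Proof.* Put $\theta=\delta/24$. Let $J_j$ index the sample values of $X_j$ that have a neighbor within $\theta/n$. Then $\mathbb P(i\in J_j)\le2\theta$, independently across $j\ge1$. By Hoeffding's inequality, every $i$ belongs to at most $3\theta p_1$ of these sets.

Hence $\sum_j\|z1_{J_j}\|_n^2\le3\theta p_1$ for all unit $z$. At most $p_1/4$ terms of this sum exceed $12\theta=\delta/2$, and at most $p_1/4$ noise covariates fail to be separated. For the remaining covariates, apply (6) with $v=z$, $I=J_j^c$ and $w=\theta/n$. ∎

We also need to know that a spline which fits the sample has variance on new data. Let $\ell_{ij}$ be the longer of the two gaps adjacent to the $i$th sample value of $X_j$.

**Lemma B.2** *For any set $G$ of noise covariates, any splines $f_j$, and any $z\in\mathbb R^n$,*

$$\sum_{j\in G}|\langle z,f_j\rangle_n|\le C\Big(\frac1n\sum_iz_i^2\sum_{j\in G}\frac1{n\ell_{ij}}\Big)^{1/2}\Big(\sum_{j\in G}\|f_j\|_2^2\Big)^{1/2}. \tag{8}$$

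*Moreover $\mathbb E(n\ell_{ij})^{-1}\le3$. If $p_1\ge n^2$, then with probability tending to one the sum of $(n\ell_{ij})^{-1}$ over separated noise covariates is at most $6p_1$ for every $i$.*

*Proof.* A polynomial $P$ of degree at most $2m$ on an interval of length $\ell$ satisfies $\ell\sup P^2\le C\int P^2$. Each gap is adjacent to two sample points, so $\sum_i\ell_{ij}f_j(X_{ij})^2\le C\|f_j\|_2^2$. Cauchy–Schwarz gives (8).

The event $\ell_{ij}<t$ requires two other points within distance $t$, so its probability is at most $2n^2t^2$. Integrating gives the bound on the mean. For separated covariates, $(n\ell_{ij})^{-1}\le n\log n$. Chernoff's bound and a union bound over $i$ then give failure probability at most $n\exp(-p_1/(n\log n))$. ∎

### C. Proof of Lemma 4.2

Put $\delta=1-\cos\vartheta$. Work on the events of Lemmas B.1 and B.2, with $X_0$ separated and satisfying (3). We show that either alternative 2 holds, or there is a unit vector $z$ with

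$$\langle z,f_j\rangle_n\ge c\,n^{-a}\|f_0\|_2\qquad\text{for all }j\in G(z). \tag{9}$$

Summing (9) over $G(z)$ and using the budget gives the first bound in alternative 1. Using Lemma B.2 and (2) instead gives the second.

**Optimality conditions.** The best-response problem is a finite-dimensional convex program in the sample values, and zero is strictly feasible. It therefore has Lagrange multipliers. After rescaling them, we obtain a unit vector $z$ and numbers $\tau,\eta\ge0$ such that each $f_j$ maximizes

$$\begin{aligned}&\langle z,h\rangle_n-\tau\|h\|_n-\tfrac\eta2\|h\|_n^2\quad\text{over }\|h\|_H\le R_f&&\text{(SA-FCCA)},\\&\langle z,h\rangle_n-\tau\|h\|_n-\tfrac\eta2\|h\|_H^2\quad\text{over }H&&\text{(SA-KCCA)}.\end{aligned}\tag{10}$$

For SA-FCCA, $z$ is the direction of $v$. For SA-KCCA, it is the direction of $v-\mu f$, where $\mu\ge0$ is the multiplier of $Q/2$. This vector is nonzero: otherwise $\mu>0$ and stationarity would force every $f_j=0$, and hence $v=0$.

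The maximum in (10) is nonnegative, and $\langle z,f_j\rangle_n$ is at least this maximum. In particular, (9) holds if $f_0=0$. Assume from now on that $f_0\ne0$.

**Case $\tau\le1-\delta$.** For $j\in G(z)$, test (10) with $th_j$, where $t>0$. The first two terms contribute at least $t\delta/2$.

For SA-KCCA this forces $\eta>0$, and optimizing over $t$ gives

$$\langle z,f_j\rangle_n\ge\frac{\delta^2}{8\eta B^2n^{2m}}.$$

On the other hand, $\frac\eta2\|f_0\|_H^2\le\|f_0\|_n\le2\|f_0\|_H$, so $\|f_0\|_2\le4/\eta$. This proves (9).

For SA-FCCA take $t=\min\{R_f/(Bn^m),\,\delta/(2\eta)\}$, which gives $\langle z,f_j\rangle_n\ge t\delta/4$. We have $\|f_0\|_2\le R_f$. We also have $\frac\eta2\|f_0\|_n^2\le\|f_0\|_n$, so (3) and (7) give

$$\|f_0\|_2\le n^m\|f_0\|_n\le2n^m/\eta .$$

Thus $t\ge cn^{-m}\|f_0\|_2$, which proves (9).

**Case $\tau>1-\delta$.** Now $\langle z,f_j\rangle_n\ge\cos\vartheta\,\|f_j\|_n$ for all $j$. Every $f_j$ therefore lies in the convex cone of half-angle $\vartheta$ about $z$. So does $f$. So does $v$, which is a nonnegative combination of $z$ and $f$. If $f_0$ is smooth, alternative 2 holds.

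Suppose $f_0$ is rough. For $j\in G(z)$, let $h$ be the spline in $X_j$ with the same sample values as $f_0$. For small $t>0$, replace $(f_0,f_j)$ by

$$\big((1-t)f_0,\ f_j+th\big).$$

The sample values of $f$ are unchanged, and the budget used does not increase. By the definition of a best response, this move cannot decrease $Q$ while respecting the Sobolev constraints.

For SA-KCCA, differentiating $Q$ at $t=0$ and using (7) gives

$$\|f_0\|_H^2\le\langle f_j,h\rangle_H\le\Lambda^2\|f_j\|_n\|f_0\|_n .$$

By roughness, (4) and (7),

$$\|f_j\|_n\ge\tfrac12d_0^{2m}\Lambda^{-2}\|f_0\|_2\ge n^{-2m}\|f_0\|_2 .$$

For SA-FCCA, either $\|f_j\|_H=R_f\ge\|f_0\|_H$, or the move respects the Sobolev constraints. In the latter case, differentiating $Q$ gives $\|f_j\|_n\ge\|f_0\|_n$. In both cases, (7) and (4) yield

$$\|f_j\|_n\ge\|f_0\|_H/\Lambda\ge n^{-m}\|f_0\|_2 .$$

Since $\langle z,f_j\rangle_n\ge\cos\vartheta\,\|f_j\|_n$, (9) follows for both programs. ∎

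### D. Proofs of Theorem 4.4 and Corollary 4.8

With fixed tuning, $\|\hat f_0\|_2$ and $\|\hat g_0\|_2$ are bounded. Part 1 is therefore trivial for $p<n$, and part 2 is trivial for $p<n^2$. Otherwise, choose $\vartheta\in(0,\pi/8)$ with $\cos4\vartheta>\rho$. By (2),

$$|\operatorname{cov}(\hat f,\hat g)|\le\|\hat f_0\|_2\|\hat g_0\|_2,\qquad|\operatorname{corr}(\hat f,\hat g)|\le\frac{\|\hat f_0\|_2}{\|\hat f\|_2}\cdot\frac{\|\hat g_0\|_2}{\|\hat g\|_2},$$

and each ratio is at most one. It thus suffices to show that alternative 1 of Lemma 4.2 holds in at least one view.

**Both views padded.** Suppose alternative 2 holds in both views. Then $\hat f_0$ and $\hat g_0$ are smooth and nonzero, and each is within angle $2\vartheta$ of $\hat g$. Their empirical correlation is at least $\cos4\vartheta>\rho$, contradicting (5).

**One view padded.** It suffices to show that $\hat g$ is smooth, since alternative 2 for $\hat f$ then contradicts (5).

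Let $\chi(x)=\sqrt2\cos2\pi x$, and let $g'=c\chi(Y_0)$ with $c$ a constant small enough for feasibility. Given the $Y$ sample, the variables $\sqrt n\langle\chi(X_j),g'\rangle_n$, $j\ge1$, are i.i.d. Their second moments are bounded below and their fourth moments are bounded above. The average of their absolute values is therefore bounded below.

Put $t=\|\hat f\|_n/4$, and define $f'_0=0$ and $f'_j=\pm(t/p)\chi$, with signs making each $\langle f_j',g'\rangle_n$ nonnegative. Feasibility of $\hat f$ implies $\|\hat f\|_n\le C_f$, and also

$$\begin{aligned}&\|\hat f\|_n\le\min\{\sqrt{p+1},\ 2(p+1)R_f\}&&\text{(SA-FCCA)},\\&\|\hat f\|_n\le\min\{1,\ 2\sqrt{(p+1)/\gamma_f}\}&&\text{(SA-KCCA)}.\end{aligned}$$

These bounds make $f'$ feasible for every tuning. Global optimality gives

$$\|\hat f\|_n\|\hat g\|_n\ge\langle f',g'\rangle_n\ge c\|\hat f\|_n/\sqrt n .$$

Since $\|\hat g\|_H\le C$, we obtain $\|\hat g\|_H\le C\sqrt n\,\|\hat g\|_n$. Thus $\hat g$ is smooth. ∎

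**Proof of Corollary 4.8.** We may assume $p\ge n^2$ and $\hat f\ne0$. With $\gamma_f=\lambda_2$, the criterion equals

$$\|y\|_n^2-2\langle y,f\rangle_n+Q(f)+\lambda_1\sum_j\|f_j\|_n ,$$

which is strictly convex. Hence $\hat f/\sqrt{Q(\hat f)}$ is the unique SA-KCCA best response to $y$, with $C_f$ equal to the budget it uses.

The proof of Lemma 4.1 also applies to $\xi=(\varphi(X_0),y/\|y\|_2)$. It gives (5) with $y$ in place of $h'(Y_0)$, and with $\rho^2=\operatorname{Var}\mathbb E[y\mid X_0]/\operatorname{Var}y$. For small $\vartheta$ this excludes alternative 2, so $|\operatorname{corr}(\hat f,y)|\le Cn^{2m}/\sqrt p$. Finally, the risk is at least $(1-\operatorname{corr}(\hat f,y)^2)\operatorname{Var}y$. ∎

### E. The spectral law

**Proof of Lemma 4.6.** For existence of the limit we use the bracketing argument for integrated densities of states (Pastur & Figotin, 1992). The eigenvalues of $n^{2m}K_j$ are the nonzero eigenvalues of the form $n^{2m}\|h\|_n^2$ relative to $\|h\|_H^2$. By interlacing, restriction to a subspace of codimension $r$ changes $\operatorname{tr}S_j(\nu)$ by at most $r$.

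Fix $L$ and cut the circle into $M=\lfloor n/L\rfloor$ equal arcs. Require $h,\dots,h^{(m-1)}$ to vanish at the cut points, and $h$ to integrate to zero on each arc. This imposes at most $(m+1)M$ conditions, and splits the problem into $M$ blocks.

After stretching the circle by $n$, each block is the form $\sum_ih(u_i)^2$ relative to $(2\pi)^{-2m}\int(h^{(m)})^2$. It lives on an interval of length $n/M\to L$, with a $\operatorname{Binomial}(n,1/M)$ number of uniform points. Its contribution to the trace is bounded by the number of points, so its expectation converges to that of the Poisson block.

The upper and lower limits of $\mathbb E\operatorname{tr}S_j(\nu)/n$ thus differ by at most $(m+1)/L$. Letting $L\to\infty$ proves convergence.

The expected spectral distributions are tight on $(0,\infty)$. At infinity, Jensen's inequality for the trace gives

$$\mathbb E\operatorname{tr}S_j(\nu)\le\sum_{k\ne0}\big(1+\nu(|k|/n)^{2m}\big)^{-1}\le\pi n\nu^{-1/(2m)}.$$

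At zero, (6) with $w=\theta/n$ gives at least $n-|J_j|$ eigenvalues of $n^{2m}K_j$ above $c\theta^{2m-1}$, and $\mathbb E|J_j|\le2\theta n$. Any subsequential limit $F$ is therefore a probability measure on $(0,\infty)$ with the stated transform, and the transform determines it.

For the second assertion, fix $j\ge1$, $\nu$ and $g$. Changing one sample value changes $\operatorname{tr}S_j(\nu)$ by at most one, so McDiarmid's inequality applies. The entries of $g(Y_0)$ are i.i.d., centered, bounded and independent of $S_j(\nu)$, and $0\preceq S_j(\nu)\preceq I$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) therefore applies conditionally on $S_j(\nu)$. Together they bound the probability of any fixed deviation by $Ce^{-cn}$.

Take a union bound over $j$, a finite sup-norm net of the ball, and a finite grid of $\nu$. A finite grid suffices because the quadratic form decreases in $\nu$ and lies in $[0,\|g\|_n^2]$, while $N$ decreases continuously from one to zero. ∎

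For $j\ge1$ and $g=g(Y_0)$, define the value of a noise covariate by

$$\psi_j(g,\tau)=n^m\max_{\|h\|_H\le1}\big\{\langle g,h(X_j)\rangle_n-\tau\|h\|_n\big\}.$$

By homogeneity,

$$\tfrac12n^{-2m}\psi_j^2=\max_{h\in H}\big\{\langle g,h\rangle_n-\tau\|h\|_n-\tfrac12\|h\|_H^2\big\}.$$

Substitute $\tau\|h\|_n=\inf_{r>0}\frac12(\|h\|_n^2/r+r\tau^2)$, and maximize the resulting quadratic in $h$. With $r=\nu n^{-2m}$, this gives

$$\psi_j(g,\tau)^2=\sup_{\nu>0}\nu\big(\langle g,S_j(\nu)g\rangle_n-\tau^2\big).$$

For $\tau$ bounded away from zero, Lemma 4.6 confines the supremum to bounded $\nu$. Thus, uniformly over such $\tau$, over $j$, and over $g$ in a ball of $H$,

$$\psi_j(g,\tau)=\psi(\|g\|_2,\tau)+o_P(1),\qquad\psi(s,\tau)^2:=\sup_{\nu>0}\nu\big(s^2N(\nu)-\tau^2\big). \tag{11}$$

The function $\psi(s,\tau)$ is homogeneous of degree one and convex in $\tau$. It vanishes for $s\le\tau$, and is strictly increasing in $s$ for $s\ge\tau$.

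Write $\psi(\tau)=\psi(1,\tau)$. The derivative of $\nu N(\nu)$ is $\int(x/(x+\nu))^2dF$, which decreases strictly from one to zero. For $0<\tau<1$ the supremum is therefore attained only at $\nu_\tau$, and the envelope theorem gives

$$\psi'(\tau)=-\tau\sqrt{\frac{\nu_\tau}{N(\nu_\tau)-\tau^2}}.\qquad\text{In particular,}\quad R\psi'(\rho)=-1/\lambda_* . \tag{12}$$

### F. Proof of Theorem 4.5

Write $p=p_1$ and take $C_g=1$. For SA-FCCA take $R_f=R_g=1/2$ and put $s=1/2$. For SA-KCCA take $\gamma_g=1$ and put $s=1/\sqrt2$.

Every feasible $g$ has $\|g\|_2\le s+o(1)$, and some feasible first harmonic $g^*$ has $\|g^*\|_2\to s$. If a feasible $g$ has $\|g\|_2\to s$, then $\|g\|_H^2-\|g\|_2^2\to0$. Such a $g$ is within $o(1)$ of a first harmonic.

**A penalized problem.** Put $\tau=\rho s/2$ and $\gamma_f=n(p+1)^2$. Over feasible $g$, maximize

$$\begin{aligned}&\langle f,g\rangle_n-\tau\sum_j\|f_j\|_n\quad\text{subject to all }\|f_j\|_H\le\tfrac12&&\text{(SA-FCCA)},\\&\langle f,g\rangle_n-\tau\sum_j\|f_j\|_n-\frac{Q(f)}{2\gamma_f}&&\text{(SA-KCCA)}.\end{aligned}\tag{13}$$

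For $j\ge0$ let

$$b_j(g)=\max_{\|h\|_H\le1}\big\{\langle g,h(X_j)\rangle_n-\tau\|h\|_n\big\},$$

with maximizer $h_j$. For SA-FCCA, maximizing (13) over $f$ gives $\frac12\sum_jb_j(g)$, attained at $f_j=h_j/2$.

For SA-KCCA, first omit the term $\|f\|_n^2/(2\gamma_f)$. The maximum is then $\frac12\sum_jb_j(g)^2$, attained at $f_j=b_jh_j$. With or without this term, comparison with $f=0$ shows that a maximizer has $\sum_j\|f_j\|_H^2\le C(p+1)$. The omitted term is therefore $O(1/n)$ at either maximizer. By strong concavity, restoring it moves the maximizer by $O(n^{-1/2})$ in the norm $(\sum_j\|f_j\|_H^2)^{1/2}$, and hence also in $\|\cdot\|_2$.

**The signal.** Uniformly over feasible $g$,

$$b_0(g)\le(\rho\|g\|_2-\tau)_++o(1),$$

with equality at $g^*$. By (11), $n^mb_j(g)=\psi(\|g\|_2,\tau)+o(1)$ uniformly over $j\ge1$. If $\|g\|_2\le s-\epsilon$ for a fixed $\epsilon>0$, then every $b_j(g)$ is smaller than $b_j(g^*)$ by a fixed factor. The value at $g^*$ is bounded away from zero, so such a $g$ cannot be optimal.

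Every maximizer $(\tilde f,\tilde g)$ of (13) thus has $\tilde g=s\chi+o(1)$, for some first harmonic $\chi$ of unit norm. Optimality of $h_0$ gives

$$\rho s\int\chi h_0-\tau\|h_0\|_2\ge\rho s-\tau-o(1).$$

Since $\|h_0\|_2\le1$, this forces $\|h_0-\chi\|_2\to0$. So $\tilde f_0$ is within $o(1)$ of a fixed positive multiple of $\chi$.

**The noise.** Take $d=cn/\log n$, with $c$ small enough that $\epsilon_d\le\tau/4$. For $j\ge1$, Lemma 4.1, (3) and $|\tilde g|_d\le1$ give

$$\tau\|h_j\|_n\le\langle\tilde g,h_j\rangle_n\le\tfrac\tau2\big(\|h_j\|_n+d^{-m}\big).$$

Hence $\|h_j\|_n\le d^{-m}$ and $\|h_j\|_2\le2d^{-m}$. The total variance of the noise components is $O(pd^{-2m})$ for SA-FCCA. For SA-KCCA it is $O(pd^{-2m}n^{-2m}+n^{-1})$, since $b_j=O(n^{-m})$. Both tend to zero, so $\operatorname{corr}(\tilde f,\tilde g)\to\rho$ for every maximizer of (13).

**The tuning.** We return to the constrained program by the multiplier argument of Everett (1963). Fix one maximizer $(\tilde f,\tilde g)$. For SA-FCCA put $q=1$, and note that $Q(\tilde f)\le\frac14+o(1)$. For SA-KCCA put $q=\sqrt{Q(\tilde f)}$. Set

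$$C_f=q^{-1}\sum_j\|\tilde f_j\|_n .$$

Then $(\tilde f/q,\tilde g)$ is feasible for (1). If $(\hat f,\hat g)$ is a global solution, then $(q\hat f,\hat g)$ has at least the sample covariance of $(\tilde f,\tilde g)$, and no larger penalties. It therefore maximizes (13). Correlation is unchanged by the factor $q$, which completes the proof. ∎

### G. Proof of Theorem 4.7

With unit budgets, the constraints on $Q$ are redundant. For fixed $g$, convex duality shows that the maximum over $f$ equals $\min_{\tau\ge0}D_g(\tau)$, where

$$D_g(\tau)=\tau+Rn^{-m}\sum_{j\ge1}\psi_j(g,\tau)+\max_{\|h\|_H\le R,\ \|h\|_n\le1}\big\{\langle g,h(X_0)\rangle_n-\tau\|h\|_n\big\}.$$

Let $g$ be the assumed canonical function of $Y_0$, rescaled by a factor $1-o(1)$ for feasibility. By (11), for each $\tau>0$,

$$D_g(\tau)\to D(\tau):=\max(\tau,\rho)+\lambda R\psi(\tau).$$

The function $D$ is convex, and its minimizers lie in $[\rho,1]$. Let $\tau_*$ be one of them, and put $D_*=D(\tau_*)>0$. By convexity the minima converge, so the value of (1) is at least $D_*-o_P(1)$.

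By (12), the right derivative of $D$ at $\rho$ is $1-\lambda/\lambda_*$. We may thus take $\tau_*=\rho$ if $\lambda\le\lambda_*$. If $\lambda>\lambda_*$, then $D(\rho)>D_*$ and $\tau_*>\rho$.

**The covariance.** Pass to a subsequence along which the uniform errors above tend to zero almost surely. Consider any limit point $(s,x,u,\kappa)$ of

$$\Big(\|\hat g\|_2,\ \ \|\hat f_0\|_2,\ \ \max_{j\ge1}\|\hat f_j\|_n,\ \ \operatorname{cov}(\hat f,\hat g)\Big).$$

Then $s\le1$ and $\kappa\le\rho xs$. The largest noise component contributes $o(1)$ to the objective, by Lemma 4.1 with $d=1$. Every other noise component contributes at most $\tau\|\hat f_j\|_n+Rn^{-m}\psi_j(\hat g,\tau)$. Therefore

$$D_*\le\kappa+\tau(1-x-u)+\lambda R\psi(s,\tau)\qquad\text{for all }\tau>0. \tag{14}$$

Letting $\tau\to0$ rules out $s=0$. Taking $\tau=s\tau_*$ and using $\kappa\le\rho xs$ gives

$$D_*\le s\big[D_*-(\tau_*-\rho)x-\tau_*u\big].$$

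Hence $s=1$, $u=0$ and $(\tau_*-\rho)x=0$. Equality holds throughout, so $\kappa=\rho x$.

If $\lambda>\lambda_*$, it follows that $x=0$. If $\lambda\le\lambda_*$, then (14) is an equality at $\tau=\rho$, so its right side has zero derivative there. By (12), $x=1-\lambda/\lambda_*$. This proves the limit of the covariance.

**The correlation for $\lambda<\lambda_*$.** By (3) and the budget,

$$\sum_{j\ge1}\|\hat f_j\|_2^2\le2\max_{j\ge1}\|\hat f_j\|_n+2p_1d_0^{-2m}R^2\to0 .$$

The correlation therefore tends to $\kappa/(xs)=\rho$.

**The correlation for $\lambda>\lambda_*$.** Choose $\rho'\in(\rho,\tau_*)$ with $D(\rho')>D_*$. Since $\|\hat g\|_2\to1$, we have $D_{\hat g}(\tau)\to D(\tau)$ at both $\rho'$ and $\tau_*$. By convexity, every minimizer of $D_{\hat g}$ exceeds $\rho'$.

At such a minimizer, $\hat f_0$ attains the maximum in the last term of $D_{\hat g}$. Thus

$$\langle\hat g,\hat f_0\rangle_n\ge\rho'\|\hat f_0\|_n .$$

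The function $\hat g$ is smooth and $\|\hat g\|_n\le1$, so (5) shows that $\hat f_0$ is zero or rough. By (4), $\|\hat f_0\|_2\le2Rd_0^{-m}$.

The noise components therefore contribute at least $D_*-o_P(1)$ to the objective. Apply (8) to all of them with $z=\hat g$. Using $\|\hat g\|_\infty\le2R$ and $\mathbb E(n\ell_{ij})^{-1}\le3$, we get $1/\|\hat f\|_2=O_P(\sqrt{p_1})$. Consequently,

$$|\operatorname{corr}(\hat f,\hat g)|\le\frac{\|\hat f_0\|_2}{\|\hat f\|_2}=O_P\big(n^{-m/2}\log^{2m}n\big)\to0 .\qquad∎$$
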